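\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amssymb,amsthm,cite,bm}
\usepackage[cmex10]{amsmath}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\td}{\tilde}
\newcommand{\e}{\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Cs}{C_{\mathrm{sym}}}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\allowdisplaybreaks

\begin{document}
\title{A Larger Achievable Rate Region for the Broadcast Channel with Feedback, and the Capacity of the Blackwell Channel with Stale State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A new single-letter achievable rate region is obtained for the two-receiver discrete memoryless broadcast channel with generalized feedback, assuming that each receiver's channel has positive capacity. It contains the Shayevitz--Wigger region and the Venkataramanan--Pradhan region, the latter after a correction that is shown to be necessary. The coding scheme has a layer that neither receiver decodes. The receivers compute additive shares of a linear hash of this layer, and feedback then allows one common bit to deliver a private bit to each of them. The region is the capacity region when the receivers are equally noisy, the input is a finite-field sum of a function of each output, and the feedback reveals the two summands. This determines the capacity region of the Blackwell channel with stale state, whose symmetric capacity was left open by Kim, Chia and El Gamal. On this channel, and on all channels sufficiently close to it, the new sum rate is strictly larger than that of either earlier region, whatever the sizes of their auxiliary alphabets.
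\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} a two-receiver discrete memoryless broadcast channel (BC), an input $X$ produces outputs $Y$ and $Z$ at receivers $1$ and $2$. The transmitter has a common message of rate $R_0$ and private messages of rates $R_1$ and $R_2$. With generalized feedback, each channel use also produces a signal $S$, which the transmitter sees before choosing its next input. This covers noiseless, one-sided and noisy feedback. It also covers channels with a random state that is known to the receivers and reaches the transmitter late (`stale' state).

Feedback does not help on a physically degraded BC \cite{ElG78}, but it can help on other channels \cite{Dueck80,OL84,Kramer03}. General single-letter inner bounds were found independently by Venkataramanan and Pradhan (V-P) \cite{VP} and by Shayevitz and Wigger (S-W) \cite{SW}. Both start from Marton's code \cite{Marton79} and use later blocks to resolve what the receivers could not decode. Wu and Wigger \cite{WW} gave further regions, designed for rate-limited feedback. Without feedback, Marton's region has recently been shown to be suboptimal \cite{HLL}, and the capacity region has been expressed through stationary auxiliary variables of unbounded cardinality \cite{SS}.

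In this paper, we enlarge the region of \cite[Theorem 1]{VP}. We remove its five separate constraints on $R_0$ and add a new term to its two sum-rate bounds. The new term yields capacity results that the earlier single-letter regions cannot reach.

The idea is easiest to see on an example of Kim, Chia and El Gamal \cite{KCE}, the \emph{Blackwell channel with state}. After relabeling, its input is a pair
\[ X=(X_1,X_2)\in\{10,\,01,\,00\}. \]
A state $G$, uniform on $\{1,2\}$, decides which receiver gets which bit:
\begin{equation}\label{eq:bw}
Y=(G,X_G),\quad Z=(G,X_{3-G}),\quad S=G.
\end{equation}
Using the S-W scheme, a rate of $0.6103$ per receiver was achieved in \cite{KCE}. The upper bound given there is
\begin{equation}\label{eq:csym}
\Cs\triangleq\max_{P_{WX}}\min\{I(W;Y),H(X|W)\},
\end{equation}
which exceeds $0.653$. That paper left open both the symmetric capacity and the optimality of the full S-W scheme.

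Here is a way to reach \eqref{eq:csym}. Use superposition coding with a cloud center $\mb W$ that both receivers decode. Fix a binary matrix $\Lambda$ with about $nH(X|W)$ rows. Given private messages $p_1$ and $p_2$, choose the input $\mb X\in\mathbb F_2^{2n}$ within the cloud so that
\[ \Lambda\mb X=p_1\oplus p_2. \]
Each receiver gets half of the coordinates of $\mb X$, fills the rest with zeros, and applies $\Lambda$. The results $s_1$ and $s_2$ satisfy $s_1\oplus s_2=p_1\oplus p_2$. Once the transmitter learns the states, it computes
\[ t=p_1\oplus s_1=p_2\oplus s_2 \]
and sends $t$ in the next cloud center. Each receiver adds its own $s_i$ to $t$ and obtains its message.

Neither receiver decodes $\mb X$. The scheme works because the same linear map is applied at both receivers, as in the K\"orner--Marton code for the sum of two sources \cite{KM79}. Our main theorem adds such a layer to a general block-Markov feedback code.

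The contributions of this paper are as follows.
\begin{itemize}
\item We prove a single-letter achievable region for the BC with generalized feedback, assuming that each receiver's channel has positive capacity (Theorem \ref{thm:main}). It contains the S-W region, the three relaying regions of \cite{WW} (with noiseless feedback), and a corrected form of the V-P region. We show by an example that the V-P region as printed is not always achievable.

\item We find the capacity region when the input is a finite-field sum of a function of $Y$ and a function of $Z$, the feedback reveals the summands, and the receivers are equally noisy (Theorem \ref{thm:cap}). If one receiver is only less noisy than the other, we find the part of the region where the weaker receiver has the larger private rate.

\item We show that \eqref{eq:csym} is the symmetric capacity of the channel \eqref{eq:bw}, and that the earlier regions just listed stay a positive distance below it (Theorem \ref{thm:gap}). The improvement persists on an open set of channels. We do not compute the size of the gap.
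\end{itemize}

Several ingredients come from earlier work. The stationary kernel linking successive blocks is that of \cite{VP}, and backward decoding of resolution information is used in \cite{SW}. The encoder samples a sequence conditioned on its hash values, as in \cite{YAG}. Serving two receivers with one string that each combines with its own side information goes back to \cite{Dueck80}; see also \cite{MAT,SJ}. Algebraic codes were already known to help on the three-receiver BC \cite{PP} and on the three-user multiple-access channel with feedback \cite{HSP}. Here they help on a BC with only two receivers.

\emph{Notation}: Random variables are in upper case and their alphabets, which are all finite, in calligraphic type. Bold symbols are sequences of length $n$. Logarithms are to base $2$. We write $h(\cdot)$ for binary entropy, $d(\cdot\|\cdot)$ for binary divergence, and $\Fq$ for the field with $q$ elements. A tilde marks a variable of the previous block.

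Section \ref{sec:problem} states the problem and the main result, and Section \ref{sec:scheme} outlines the scheme. Section \ref{sec:examples} contains the capacity results and the comparison with earlier regions. The coding theorem is proved in Section \ref{sec:proof}, and Section \ref{sec:conc} concludes.

\section{Problem Statement and Main Result}\label{sec:problem}
A BC with generalized feedback is given by a law $P_{YZS|X}$. Given the current input, the current triple $(Y,Z,S)$ has this law and is independent of the messages and the past. \emph{We assume throughout that $P_{Y|X}$ and $P_{Z|X}$ both have positive capacity.} Otherwise the problem is a point-to-point one.

\begin{defi}
A code of length $n$ for independent uniform messages $(M_0,M_1,M_2)$ consists of encoding maps $X_i=e_i(M_0,M_1,M_2,S^{i-1})$, $1\le i\le n$, a decoder that estimates $(M_0,M_1)$ from $Y^n$, and a decoder that estimates $(M_0,M_2)$ from $Z^n$. An error occurs if either estimate is wrong.
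\end{defi}

\begin{defi}
A nonnegative triple $(R_0,R_1,R_2)$ is achievable if, for every $\e>0$ and all large $n$, there is a code of length $n$ with error probability at most $\e$ in which $M_i$ takes at least $2^{n(R_i-\e)}$ values. The capacity region is the set of achievable triples.
\end{defi}

As in \cite{VP}, the variables $U,V$ carry fresh information, $A,B$ carry resolution information, and $C$ is decoded by both receivers. The new variable is $F$.

\begin{defi}\label{def:dist}
Let $\mc P$ be the set of distributions
\[ P=P_{ABC}\,P_{UVF|ABC}\,P_{X|ABCUVF}\,P_{YZS|X} \]
in which $\mc F$ is a finite vector space over some field $\Fq$. Write
\[ \Omega=(A,B,C,U,V,F,X,S) \]
for the variables known to the encoder at the end of a block. For $P\in\mc P$, let $\mc Q(P)$ be the set of kernels $Q_{ABC|\td\Omega}$ for which the two-block law
\begin{equation}\label{eq:twoblock}
P_{\td\Omega\td Y\td Z}\;Q_{ABC|\td\Omega}\;P_{UVFXYZS|ABC},
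\end{equation}
with $P_{\td\Omega\td Y\td Z}=P$, has the following properties.
\begin{enumerate}
\item $(A,B,C)$ has the distribution $P_{ABC}$.
\item For some maps $\alpha:\mc A\to\mc F$ and $\beta:\mc B\to\mc F$,
\begin{equation}\label{eq:share}
\td F=\alpha(A)+\beta(B)\quad\text{with probability one}.
\end{equation}
\end{enumerate}
\end{defi}

Under \eqref{eq:twoblock}, the encoder's freedom of choice in a block is measured by
\begin{align*}
E_0&=H(C|\td\Omega), & E_{12}&=H(UVABC|\td\Omega),\\
E_1&=H(UAC|\td\Omega), & E_2&=H(VBC|\td\Omega),
\end{align*}
and the receivers' remaining uncertainty by
\begin{align*}
D_1&=H(\td UAC|\td A\td C\td YY), & D_1'&=H(\td UA|\td A\td C\td YCY),\\
D_2&=H(\td VBC|\td B\td C\td ZZ), & D_2'&=H(\td VB|\td B\td C\td ZCZ).
\end{align*}

\begin{thm}\label{thm:main}
Let $P\in\mc P$, $Q\in\mc Q(P)$ and
\[ \Delta=H(F|ABCUV). \]
Every nonnegative triple satisfying
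\begin{align}
R_0+R_1&\le E_1-D_1, \label{eq:m1}\\
R_0+R_2&\le E_2-D_2, \label{eq:m2}\\
R_0+R_1+R_2&\le E_{12}-D_1-D_2'+\Delta, \label{eq:m3}\\
R_0+R_1+R_2&\le E_{12}-D_1'-D_2+\Delta, \label{eq:m4}\\
2R_0+R_1+R_2&\le E_{12}+E_0-D_1-D_2 \label{eq:m5}
\end{align}
is achievable. So is the closed convex hull of all such triples.
\end{thm}
\begin{IEEEproof} See Section \ref{sec:proof}. \end{IEEEproof}

\textbf{\emph{Remarks}}:
\begin{enumerate}
\item For constant $F$, the bounds \eqref{eq:m3}--\eqref{eq:m5} are the third, fourth and fifth bounds of \cite[Theorem 1]{VP}, written as entropies. The constraint $R_0<\min\{\mc T_1,\ldots,\mc T_5\}$ of that theorem has no counterpart here. The first two bounds are discussed in Section \ref{sec:compare}.
\item Condition \eqref{eq:share} places no restriction on the channel. A share that a receiver cannot compute from its own observations is sent to it, and is paid for in $D_i$ and $D_i'$.
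\end{enumerate}

\section{Coding Scheme}\label{sec:scheme}
This section is an informal outline. Blocks of length $n$ are grouped into frames. Within a frame, the encoder imitates $n$ independent copies of the stationary chain defined by \eqref{eq:twoblock}.

\emph{Encoding}: In each block, the encoder draws its sequences conditioned on prescribed hash values of $\mb C$, $(\mb U,\mb A,\mb C)$ and $(\mb V,\mb B,\mb C)$. These values act as one common link and two private links. Their rates are limited by $E_0,E_1,E_2$ and $E_{12}$. The encoder also prescribes a \emph{linear} hash of $\mb F$, of rate $r\le\Delta$, and uses it to carry the sum of two private strings.

\emph{Resolution}: After a frame, the encoder forms Slepian--Wolf indices from which each receiver can recover its own sequences. It also forms the string $t$ of Section \ref{sec:intro}, using the shares \eqref{eq:share}. All of these are sent as data in the next frame.

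\emph{Decoding}: Frames are decoded from last to first. A receiver therefore already has the indices of a frame when it starts on that frame. This is why no separate constraint on $R_0$ is needed.

\emph{Analysis}: The linear hash takes rate $r$ off each private demand and adds rate $r$ to the common demand. The loads corresponding to $R_0+R_1$, $R_0+R_2$ and $2R_0+R_1+R_2$ are unchanged, and the total load falls by $r$. Hence $\Delta$ appears only in \eqref{eq:m3} and \eqref{eq:m4}.

\section{Special Cases and Examples}\label{sec:examples}
\subsection{A Simpler Rate Region}
The following special case involves one block and has no stationarity condition.

\begin{corr}\label{cor:simple}
Let $K=(W,U,V,F,X,S)$, and consider a law
\[ P_{WUVFX}\,P_{YZS|X}\,P_{T_0|K}\,P_{T_1|T_0K}\,P_{T_2|T_0K} \]
under which $F=\alpha(T_1)+\beta(T_2)$ in a finite vector space over $\Fq$. Put
\begin{align*}
J_1&=I(WU;Y)-I(K;T_0T_1|WUY),\\
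J_1'&=I(U;YT_0|W)-I(K;T_1|WUYT_0),
\end{align*}
and define $J_2,J_2'$ with $(V,Z,T_2)$ in place of $(U,Y,T_1)$. The region of Theorem \ref{thm:main} contains all nonnegative triples with
\begin{align*}
R_0+R_i&\le J_i,\qquad i=1,2,\\
R_0+R_1+R_2&\le\min\{J_1+J_2',\,J_1'+J_2\}\\
&\quad-I(U;V|W)+H(F|WUV),\\
2R_0+R_1+R_2&\le J_1+J_2-I(U;V|W).
\end{align*}
\end{corr}
\begin{IEEEproof}
Take two independent copies of the given law, and set $A=\td T_1$, $B=\td T_2$, $C=(\td T_0,W)$. Definition \ref{def:dist} is satisfied. In terms of one copy, $\Delta=H(F|WUV)$ and
\begin{align*}
E_1&=H(WU)+H(T_0T_1|K),\\
E_{12}-E_1&=H(V|WU)+H(T_2|T_0K),\\
E_{12}+E_0&=E_1+E_2-I(U;V|W),\\
D_1&=H(WUT_0T_1|Y),\\
D_2'&=H(VT_2|WZT_0).
\end{align*}
Hence $E_1-D_1=J_1$ and $E_{12}-E_1-D_2'=J_2'-I(U;V|W)$. The other bounds follow by symmetry.
\end{IEEEproof}

\subsection{Sum-Invertible Channels}
\begin{defi}
A BC with feedback is \emph{sum-invertible} if there are maps $\phi,\alpha,\beta$ into a finite vector space over $\Fq$, with $\phi$ one-to-one, such that for every input
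\[ \phi(X)=\alpha(Y)+\beta(Z)\quad\text{with probability one}, \]
and $\alpha(Y)$ is a function of $(X,S)$.
\end{defi}

Receiver $1$ is \emph{less noisy} than receiver $2$ if $I(W;Y)\ge I(W;Z)$ for all $P_{WX}$. The receivers are \emph{equally noisy} if equality always holds, as it does when $P_{Y|X}=P_{Z|X}$.

\begin{thm}\label{thm:cap}
Consider a sum-invertible channel.
\begin{enumerate}
\item If receiver $1$ is less noisy than receiver $2$, a nonnegative triple with $R_1\le R_2$ is achievable if and only if, for some $P_{WX}$,
\begin{equation}\label{eq:outer}
R_0+R_2\le I(W;Z),\qquad R_1\le H(X|W).
\end{equation}
\item If the receivers are equally noisy, the capacity region consists of the nonnegative triples such that, for some $P_{WX}$,
\begin{align*}
R_0+\max\{R_1,R_2\}&\le I(W;Y),\\
\min\{R_1,R_2\}&\le H(X|W).
\end{align*}
\end{enumerate}
In both parts it suffices to take $|\mc W|\le|\mc X|+1$.
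\end{thm}
\begin{IEEEproof}
The second part follows by applying the first with the receivers in each order.

For achievability, use Corollary \ref{cor:simple} with $U,V,T_0$ constant, $F=\phi(X)$, $T_1=\alpha(Y)$ and $T_2=\beta(Z)$. Both $T_1$ and $T_2$ are functions of $(X,S)$. We get $J_1=I(W;Y)$, $J_2=I(W;Z)$ and $J_1'=J_2'=0$. The region is therefore
\begin{gather*}
R_0+R_1\le I(W;Y),\qquad R_0+R_2\le I(W;Z),\\
R_0+R_1+R_2\le I(W;Z)+H(X|W).
\end{gather*}
These inequalities follow from \eqref{eq:outer}, $R_1\le R_2$ and $I(W;Z)\le I(W;Y)$.

The converse is the usual degraded-channel bound \cite{ElG78,OL84}. Let $W_i=(M_0,M_2,Y^{i-1},Z^{i-1})$. By Fano's inequality, up to $o(n)$ terms,
\begin{align*}
n(R_0+R_2)&\le I(M_0M_2;Z^n)\le\textstyle\sum_i I(W_i;Z_i),\\
nR_1&\le\textstyle\sum_i I(M_1;Y_iZ_i|W_i)\le\sum_i H(X_i|W_i).
\end{align*}
The last step uses the chain $(M_1,W_i)-X_i-(Y_i,Z_i)$. Include a uniform time index in $W$. By the support lemma \cite{EK}, $|\mc X|+1$ values of $W$ suffice to preserve $P_X$, $H(Z|W)$ and $H(X|W)$. Compactness then gives \eqref{eq:outer}.
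\end{IEEEproof}

The following channels are sum-invertible. The input alphabet need not be closed under addition.
\begin{itemize}
\item \emph{Random splitting.} The input lies in an arbitrary subset of $\Fq^k$. The state is a random pair of sets $(I_1,I_2)$ whose union is $\{1,\ldots,k\}$. Receiver $i$ sees the state and the coordinates in $I_i$, and the state is fed back. Let $\alpha$ keep the coordinates in $I_1$ and $\beta$ the others. The receivers are equally noisy if $I_1$ and $I_2$ have the same distribution.
\item \emph{Fully dependent noise.} The input lies in an arbitrary subset of $\Fq$, and $Y=X+N_0$, $Z=X+aN_0$, $S=Y$, where $N_0$ is independent noise and $a\ne1$. Then $(a-1)X=aY-Z$. The receivers are equally noisy if $aN_0$ and $N_0$ have the same distribution.
\item \emph{Acyclic output graph.} The pair $(Y,Z)$ determines $X$, the feedback is $S=Y$, and the bipartite graph of possible output pairs is a forest. For any one-to-one $\phi$, the values of $\alpha$ and $\beta$ can be assigned outward from a root of each tree.
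\end{itemize}

\subsection{The Blackwell Channel with State}
The channel \eqref{eq:bw} is a random splitting channel with equally noisy receivers. Theorem \ref{thm:cap} gives its capacity region, and shows that its symmetric capacity is $\Cs$. By symmetry and convexity, its sum capacity is $2\Cs$.

For a numerical value we use the test channel of \cite{KCE}. Let $W$ be uniform on $\{10,01\}$. Let $X=00$ with probability $p$, and $X=W$ otherwise. Then
\[ H(X|W)=h(p),\qquad I(W;Y)=h\big(\tfrac{1-p}{2}\big)-\tfrac12h(p). \]
Both exceed $0.653$ at $p=0.16797$. Also $\Cs<2/3$; see \cite{KCE} or Appendix \ref{app:gap}.

The next theorem shows that the term $\Delta$ is needed to reach capacity. Write
\begin{gather*}
\Sigma_0=E_{12}+E_0-D_1-D_2,\\
\Sigma_1=E_{12}-D_1-D_2',\qquad \Sigma_2=E_{12}-D_1'-D_2.
\end{gather*}
When $F$ is constant, each $\Sigma_i$ is an upper bound on $R_0+R_1+R_2$ in Theorem \ref{thm:main}.

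\begin{thm}\label{thm:gap}
There is a $\delta>0$ with the following property. Let $(Y,Z)$ be as in \eqref{eq:bw}, and let $S$ be any feedback signal. For all $P\in\mc P$ with constant $F$ and all $Q\in\mc Q(P)$,
\[ \min\{\Sigma_0,\Sigma_1,\Sigma_2\}\le2\Cs-\delta. \]
\end{thm}
\begin{IEEEproof} See Appendix \ref{app:gap}. \end{IEEEproof}

\begin{corr}\label{cor:open}
For every channel on the alphabets of \eqref{eq:bw} that is sufficiently close to \eqref{eq:bw}, the maximum sum rate in Theorem \ref{thm:main} is strictly larger than the supremum over choices with constant $F$.
\end{corr}
\begin{IEEEproof}
Let the law of $(Y',Z',S')$ be within total variation $\theta\le1/2$ of \eqref{eq:bw} for every input. Couple it with outputs $(Y,Z)$ of \eqref{eq:bw} so that $(Y,Z)\ne(Y',Z')$ with probability at most $\theta$. A choice of auxiliaries for $(Y',Z',S')$ is also valid for $(Y,Z,S')$, with the same $E_0$ and $E_{12}$. By Fano's inequality, each $D_i$ and $D_i'$ changes by at most $2h(\theta)+4\theta$. The sum rate with constant $F$ is thus at most $2\Cs-\delta+4h(\theta)+8\theta$.

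In the other direction, keep the optimal $P_{WX}$ for \eqref{eq:csym}, and keep $F,T_1,T_2$ as the same functions of the input and feedback. The bounds of Corollary \ref{cor:simple} are continuous in the channel, so their sum rate tends to $2\Cs$ as $\theta\to0$.
\end{IEEEproof}

\subsection{Comparison with Earlier Rate Regions}\label{sec:compare}
The statement of \cite[Theorem 1]{VP} needs a correction. Its $U$-codewords are drawn given $(\mb A,\mb C)$, but the chosen one must also be jointly typical with $\mb B$. This requires a bin rate of at least $I(U;B|AC)$. The $V$-bins similarly need rate $I(V;A|BC)$. Only the condition on the sum of the two bin rates is imposed in \cite[Lemma 2]{VP}. Appendix \ref{app:compare} gives a channel on which the printed region exceeds the capacity of receiver $1$.

By the \emph{corrected V-P region} we mean the printed region with $I(U;B|AC)$ subtracted from the bound on $R_0+R_1$, and $I(V;A|BC)$ from the bound on $R_0+R_2$. Both terms vanish in \cite[Corollary 1]{VP} and in all the examples of that paper.

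Appendix \ref{app:compare} shows that Theorem \ref{thm:main}, already with constant $F$, contains
\begin{enumerate}
\item the corrected V-P region;
\item the S-W region \cite[Theorem 3]{SW};
\item with noiseless feedback, the relaying regions of \cite[Theorems 1--3]{WW}.
\end{enumerate}
By Theorem \ref{thm:gap} and the proof of Corollary \ref{cor:open}, all of these have a strictly smaller sum rate than Theorem \ref{thm:main} on and near the channel \eqref{eq:bw}. So does the uncorrected V-P region, since it includes the bounds $\Sigma_0,\Sigma_1,\Sigma_2$. In particular, the S-W scheme is not optimal for the Blackwell channel with state, which answers the question in \cite{KCE}. These statements concern the single-letter regions, and not their extensions to several channel uses.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
The capacity region is closed and convex, so we fix $P$, $Q$ and a triple satisfying \eqref{eq:m1}--\eqref{eq:m5}. All strings below are over $\Fq$.

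\subsection{Preliminaries}
A random map into a set of size $m$ is \emph{universal} if any two distinct arguments have the same image with probability at most $1/m$. Uniformly random maps and uniformly random linear maps are universal. We need a leftover hash lemma for several sources. It is known in closely related forms \cite{Wul,YAG}.

\begin{lem}\label{lem:hash}
Let $(\bm\Xi_0,\ldots,\bm\Xi_k)$ consist of $n$ independent copies of $(\Xi_0,\ldots,\Xi_k)$. Let $f_1,\ldots,f_k$ be independent universal maps, with $f_i$ mapping into a set of size at most $2^{n\rho_i}$. Suppose that
\[ \textstyle\sum_{i\in I}\rho_i<H(\Xi_I|\Xi_0) \]
for every nonempty $I\subseteq\{1,\ldots,k\}$. Then the total variation distance between the law of $(f_i(\bm\Xi_i))_{i=1}^k$ given $\bm\Xi_0$ and the uniform law, averaged over $\bm\Xi_0$ and the maps, tends to zero.
\end{lem}
\begin{IEEEproof} See Appendix \ref{app:hash}. \end{IEEEproof}

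\begin{lem}\label{lem:route}
A common string of length $x_0$ and private strings of lengths $x_1,x_2$ can be delivered over a noiseless common link of length $y_0$ and private links of lengths $y_1,y_2$ if
\[ x_0+x_i\le y_0+y_i\ \ (i=1,2),\qquad \textstyle\sum_i x_i\le\sum_i y_i. \]
\end{lem}
\begin{IEEEproof}
If $x_0\ge y_0$, fill the common link and copy the remaining $x_0-y_0$ common symbols onto both private links. If $x_0<y_0$, put the private excesses on the common link. They fit, because the hypotheses give $(x_1-y_1)^++(x_2-y_2)^+\le y_0-x_0$.
\end{IEEEproof}

We now choose the rates. The resolution rates are
\[ b_0=\min_{i=1,2}(D_i-D_i'),\qquad b_i=D_i-b_0\quad(i=1,2). \]
They satisfy $b_0\ge0$, $b_i\ge D_i'$ and
\[ b_0+b_1+b_2=\max\{D_1+D_2',\,D_1'+D_2\}. \]
Put $a_i=R_i+b_i$ for $i=0,1,2$. By \eqref{eq:m1} and \eqref{eq:m2}, $a_0+a_i\le E_i$ for $i=1,2$. By \eqref{eq:m5} and submodularity of entropy,
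\[ 2a_0+a_1+a_2\le E_{12}+E_0\le E_1+E_2. \]
We can therefore choose $u_i\in[a_0+a_i,E_i]$ with $u_1+u_2=E_{12}+E_0$. The link rates are $c_0=E_0$ and $c_i=u_i-E_0$. They are nonnegative, since for example $c_1=E_{12}-u_2\ge E_{12}-E_2$. Moreover,
\begin{equation}\label{eq:links}
a_0+a_i\le c_0+c_i\le E_i,\qquad c_0+c_1+c_2=E_{12}.
\end{equation}
Finally let $r=\min\{\Delta,a_1,a_2\}$. Then
\begin{equation}\label{eq:total}
a_0+a_1+a_2-r\le c_0+c_1+c_2.
\end{equation}
If $r=\Delta$, this is \eqref{eq:m3} and \eqref{eq:m4}. Otherwise it follows from \eqref{eq:links}.

\subsection{Random Code Generation}
Fix $\e\in(0,1)$. Let $\kappa=\log(|\mc A||\mc B||\mc C||\mc U||\mc V|)$, and fix an integer $L>\kappa/\e$. There are $N$ frames, each of $L+1$ blocks of length $n$, followed by a closing phase. A string belonging to a frame has \emph{rate} $\rho$ if it holds $nL\rho+o(n)$ bits.

\emph{Hash maps}: Choose independent uniformly random maps $f_0,f_1,f_2$ of $\mb C$, $(\mb U,\mb A,\mb C)$ and $(\mb V,\mb B,\mb C)$, respectively. The output of $f_i$ has $\lfloor n(1-\e)c_i/\log q\rfloor$ symbols. Independently, choose a uniformly random linear map $\Lambda$ on $\mc F^n$ with $\lfloor n(1-\e)r/\log q\rfloor$ output symbols. Write
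\begin{equation}\label{eq:tau}
\tau=\big(f_0(\mb C),\,f_1(\mb U,\mb A,\mb C),\,f_2(\mb V,\mb B,\mb C),\,\Lambda\mb F\big).
\end{equation}

Apply Lemma \ref{lem:hash} with $\Xi_0=\td\Omega$, omitting maps of rate zero. For subsets of the first three maps, its hypothesis follows from $c_0=E_0$ and \eqref{eq:links}. Adding $F$ to a subset raises the conditional entropy by at least
\[ H(F|ABCUV\td\Omega)=\Delta\ge r. \]
So the hypothesis holds for all subsets. Fix maps for which, under the $n$-fold product of \eqref{eq:twoblock}, the law of $\tau$ given $\td{\bm\Omega}$ is at average distance $\delta_n\to0$ from uniform.

\emph{Resolution maps}: Let $(\Omega_l,Y_l,Z_l)$, $0\le l\le L+1$, be the stationary Markov chain whose consecutive pairs have the law \eqref{eq:twoblock}. Put $\Gamma=(U_l,A_l,C_l)_{l=1}^{L+1}$. Apply the chain rule in the order $(A_1,C_1)$, then $(U_l,A_{l+1},C_{l+1})$ for $1\le l\le L$, then $U_{L+1}$. This gives
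\begin{align*}
H(\Gamma|Y_1^{L+1})&\le LD_1+\kappa<L(b_0+b_1+2\e),\\
H(\Gamma|C_1^{L+1}Y_1^{L+1})&\le LD_1'+\kappa<L(b_1+\e).
\end{align*}
The same bounds hold for receiver $2$.

For $n$ independent copies of the chain, bin the $C$-sequences into an index $k_0$, the $(U,A,C)$-sequences into $k_1$, and the $(V,B,C)$-sequences into $k_2$. Here $k_i$ has rate $b_i+\e$. Since $C_1^{L+1}$ is part of $\Gamma$, the two displayed inequalities are the Slepian--Wolf conditions \cite{SlW,EK} for recovering the copies of $\Gamma$ from $(k_0,k_1)$ and the $Y$-sequences. Random binning thus has vanishing expected error at both receivers. Fix one choice of bins with vanishing error at both.

\emph{Dithers}: For each frame and each $l\le L$, draw an independent uniform string on the range of $\tau$, known to all terminals. Denote its last component by $\zeta_l$.

\subsection{Encoding Operation}
Frame $j$ has fresh messages $M_i[j]$ of rates $R_i$. Its payloads are
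\begin{align*}
\text{common:}&\quad(M_0[j],\,k_0[j-1],\,t[j-1]),\\
\text{private to }i:&\quad(M_i[j],\,k_i[j-1]).
\end{align*}
The string $t[j-1]$ has rate $(1-\e)r$ and is defined in Step 4. Strings with frame index $0$ are zero.

\begin{itemize}
\item Step 1: From private payload $i$, remove $L$ strings $p_{i,1},\ldots,p_{i,L}$, each as long as the output of $\Lambda$. This is possible because $r\le a_i$.

\item Step 2: Route what remains by Lemma \ref{lem:route}. The links consist of $L$ strings as long as the output of $f_i$, for $i=0,1,2$. The common link also has an \emph{overflow string} of rate $(E_{12}+\Delta+4)\e$. The rates to be routed are
\[ a_0+\e+(1-\e)r,\qquad a_i+\e-(1-\e)r\quad(i=1,2), \]
so \eqref{eq:links} and \eqref{eq:total} give the hypotheses of the lemma for large $n$. Define the target $\tau_l$ by appending $p_{1,l}+p_{2,l}$ to the three $l$th link strings and adding the dither.

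\item Step 3: Privately generate $\bm\Omega_0$ i.i.d.\ according to $P$. For $l=1,\ldots,L$, draw $(\mb A,\mb B,\mb C,\mb U,\mb V,\mb F)_l$ from the product kernel $(Q\,P_{UVF|ABC})^n$ given $\bm\Omega_{l-1}$, conditioned on \eqref{eq:tau} being equal to $\tau_l$. If that event has probability zero, declare an error and draw without conditioning. Draw $\mb X_l$ from $P^n_{X|ABCUVF}$ and transmit it. The feedback $\mb S_l$ completes $\bm\Omega_l$. Block $L+1$ is generated in the same way, with no target.

\item Step 4: Compute the indices $k_0[j],k_1[j],k_2[j]$ of the frame, and let $t[j]=(t_1,\ldots,t_L)$, where
\[ t_l=p_{1,l}-\Lambda\alpha(\mb A_{l+1}) \]
and $\alpha$ acts on each coordinate.
\end{itemize}

In the closing phase, the encoder sends all $N$ overflow strings, the indices $k_i[N]$ and the string $t[N]$ to each receiver in turn. It uses point-to-point codes with vanishing maximal error probability. Since both capacities are positive, $\gamma nL(N\e+1)$ channel uses suffice for large $n$, with $\gamma$ independent of $n,L,N$ and $\e$.

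\subsection{Decoding Operation}
Receiver $i$ decodes the closing phase and then treats the frames in the order $j=N,\ldots,1$. On reaching frame $j$, it has $k_0[j]$, $k_i[j]$ and $t[j]$.
\begin{itemize}
\item It applies the Slepian--Wolf decoder to obtain its three sequences in all $L+1$ blocks.
\item It applies $f_0$ and $f_i$ and removes the dithers. Together with the overflow string, this gives the common payload and the routed part of its private payload.
\item It recovers the strings removed in Step 1 from
\begin{align}
p_{1,l}&=t_l+\Lambda\alpha(\mb A_{l+1}), \label{eq:dec1}\\
p_{2,l}&=\Lambda\beta(\mb B_{l+1})-t_l-\zeta_l. \label{eq:dec2}
\end{align}
\end{itemize}
Equation \eqref{eq:dec1} is the definition of $t_l$. Equation \eqref{eq:dec2} holds because \eqref{eq:share} and the linearity of $\Lambda$ give
\[ \Lambda\alpha(\mb A_{l+1})+\Lambda\beta(\mb B_{l+1})=\Lambda\mb F_l=p_{1,l}+p_{2,l}+\zeta_l. \]
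The receiver now has its messages for frame $j$ and the strings that it needs for frame $j-1$.

\subsection{Error Analysis}
Call a frame \emph{good} if
\begin{itemize}
\item[-] no error is declared in Step 3,
\item[-] $\mb F_l=\alpha(\mb A_{l+1})+\beta(\mb B_{l+1})$ for $1\le l\le L$, and
\item[-] both Slepian--Wolf decoders succeed when given the true indices.
\end{itemize}
This event depends only on the sequences and targets of that frame. If all frames are good and the closing phase is decoded correctly, backward induction shows that all messages are correct.

Compare a frame with an ideal one, in which Step 3 uses no conditioning and $\tau_l$ is \emph{defined} by \eqref{eq:tau}. The ideal frame consists of $n$ independent copies of the stationary chain. It is therefore good with probability tending to one.

In the actual frame, the dither makes $\tau_l$ uniform and independent of the earlier sequences and targets. Given these and $\tau_l$, the rest of block $l$ has the same conditional law in both experiments. Thus the experiments differ only in the conditional laws of the targets. In the ideal frame, the law of $\tau_l$ given the past depends only on $\bm\Omega_{l-1}$, which is i.i.d.\ according to $P$. Its average distance from uniform is $\delta_n$. Coupling the experiments block by block bounds their total variation distance by $L\delta_n$.

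Each actual frame is therefore good with probability tending to one. For fixed $\e,L,N$, the union bound shows that the overall error probability vanishes as $n\to\infty$. Some realization of the dithers and of the encoder's private randomness does at least as well as the average, which gives a deterministic code. Its rates approach at least
\[ R_i\,\frac{NL}{N(L+1)+\gamma L(N\e+1)}. \]
Intermediate code lengths are handled by padding. Letting $\e\to0$ and $L,N\to\infty$ proves the theorem.

\section{Conclusion}\label{sec:conc}
We have enlarged the single-letter regions of \cite{VP} and \cite{SW} by a layer whose linear hash is shared between the receivers. The resulting region is the capacity region of every sum-invertible channel with equally noisy receivers. On the Blackwell channel with state, the new layer cannot be replaced by any choice of the earlier auxiliary variables.

Theorem \ref{thm:main} comes without cardinality bounds, and we do not claim that it is tight in general. Theorem \ref{thm:cap} also leaves out the symmetric deterministic channels of \cite{KCE} that are not sum-invertible. The obstacle there is that the hash must be fixed before the state decides which functions of the input are observed.

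\appendices
\section{Comparison with Earlier Regions}\label{app:compare}
\subsection{The V-P Region}
The distributions of \cite{VP} are those of Definition \ref{def:dist} with $F$ constant and $Q$ not depending on $\td X$. The printed bound on $R_0+R_1$ is
\begin{align*}
B_1&=I(\td UAC;Y\td Y|\td A\td C)-I(\td V\td B\td S;AC|\td U\td A\td C)\\
&=H(U|AC)+H(AC|\td\Omega)-D_1\\
&=E_1-D_1+I(U;\td\Omega|AC),
\end{align*}
where we used $H(\td U|\td A\td C)=H(U|AC)$. Let $B_2$ be the symmetric bound. The chain $\td\Omega-(A,B,C)-U$ gives $I(U;\td\Omega|AC)\le I(U;B|AC)$. The corrected bounds therefore imply \eqref{eq:m1} and \eqref{eq:m2}.

With $\mc T=H(U|AC)+H(V|BC)-H(UV|ABC)$, the first printed sum-rate bound is $B_1-\mc T$ plus
\begin{align*}
&I(\td V;C|\td B\td C)+I(\td VB;Z\td Z|C\td B\td C)\\
&\qquad-I(\td U\td A\td SA;B|C\td V\td B\td C)\\
&=H(V|BC)+H(B|AC\td\Omega)-D_2'.
\end{align*}
Since $E_{12}=H(ABC|\td\Omega)+H(UV|ABC)$, the total is $\Sigma_1$. Likewise the second sum-rate bound is $\Sigma_2$. The printed bound on $2R_0+R_1+R_2$ is
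\[ B_1+B_2-I(A;B|C\td\Omega)-\mc T=\Sigma_0. \]
This proves the inclusion.

To see that a correction is necessary, let $X=(X_0,X_1,X_2)$ be three bits. Receiver $1$ sees $X_0$, and sees $X_1$ through an erasure channel with erasure probability $1/2$. Receiver $2$ sees $(X_0,X_2)$, and $S$ is constant. Let $A$ be constant, let $B,C,V$ be independent fair bits, and put $U=B$ and $X=(C,U,V)$. Let $Q$ set $B=\td B$ and draw $C$ afresh.

The pair $(\td Y,Y)$ contains two independent looks at $\td U$, so $B_1=7/4$. Also $B_2=2$, $\Sigma_1=\Sigma_2=7/4$ and $\Sigma_0=11/4$, and the five bounds on $R_0$ in \cite{VP} all equal $1$. The printed region thus contains $(0,R_1,0)$ for every $R_1<7/4$. The capacity to receiver $1$ is $3/2$.

\subsection{The S-W Region}
Identify $(U_0,U_1,U_2,V_0,V_1,V_2)$ of \cite{SW} with $(W,U,V,T_0,T_1,T_2)$, and let $F$ be constant. No term of the S-W bounds involves both $T_1$ and $T_2$, so we may take them independent given $(T_0,K)$. Define
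\begin{align*}
\hat J_1&=I(WU;YT_1)-I(K;T_0T_1|Y),\\
\hat J_1'&=I(U;YT_1|W)-I(K;T_1|T_0Y),
\end{align*}
and $\hat J_2,\hat J_2'$ symmetrically. The S-W inequalities imply those of Corollary \ref{cor:simple} with $\hat J$ in place of $J$. (In their sum-rate bound, use the same receiver in the minimum and the maximum.) Since $(W,U)$ is part of $K$,
\begin{align*}
J_1&=I(WU;YT_0T_1)-I(K;T_0T_1|Y)\ge\hat J_1,\\
J_1'&=I(U;YT_0T_1|W)-I(K;T_1|WT_0Y)\ge\hat J_1'.
\end{align*}
This proves the inclusion. A time-sharing variable can be absorbed into $W$ without decreasing any bound of the corollary.

\subsection{The Relaying Regions}
Let $S=(Y,Z)$, and absorb the time-sharing variable of \cite{WW} into $W$. Take $T_0=(\hat Y,\hat Z)$, the two quantized outputs, which are drawn independently from $(W,Y)$ and $(W,Z)$. Let $T_1,T_2,F$ be constant. Then
\begin{align*}
J_1&=I(WU;Y)-I(\hat Z;Z|WUY),\\
J_2'&=I(V;Z\hat Y|W),
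\end{align*}
and symmetrically. In \cite[Theorems 1--3]{WW}, the first bound on $R_i$ is at most $J_i$, and the term added to it in the sum-rate bound is at most $J_{3-i}'-I(U;V|W)$. The last inequality of Corollary \ref{cor:simple}, with $R_0=0$, follows from the last sum-rate bound in their first two theorems. In the third, $\hat Z$ is constant, so $J_1\ge J_1'$ and that inequality is redundant.

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}
We first describe the conditional input laws that are optimal in \eqref{eq:csym}. We then show that auxiliaries approaching the sum rate $2\Cs$ must satisfy several approximate Markov relations. These relations force the optimal conditional laws to be uniform, which gives a contradiction.

\subsection{Optimal Conditional Input Laws}
Write a law on $\{10,01,00\}$ as $\pi=(a,b,c)$.

\begin{lem}\label{lem:contact}
There are $\lambda\in(1,2)$ and a compact set $\Pi$ of strictly positive laws on $\mc X$ with the following properties.
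\begin{enumerate}
\item For all $P_{WX}$,
\begin{equation}\label{eq:support}
\lambda I(W;Y)+H(X|W)\le(1+\lambda)\Cs.
\end{equation}
\item If a sequence of laws $P_{WX}$ approaches equality in \eqref{eq:support}, the distance from $P_{X|W}(\cdot|W)$ to $\Pi$ tends to zero in probability.
\item Two members of $\Pi$ that are permutations of each other give the same probability to $00$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
We have $2I(W;Y)=I(W;X_1)+I(W;X_2)$, and so
\begin{align*}
&2I(W;Y)+H(X|W)\\
&\quad=H(X_1)+H(X_2)-I(X_1;X_2|W)\le2.
\end{align*}
Equality requires $X_2=1-X_1$, and then $H(X|W)=I(X_1;X_2|W)=0$. Since the maximum in \eqref{eq:csym} is attained, $\Cs<2/3$.

The pairs dominated by some $(I(W;Y),H(X|W))$ form a closed convex set with $(\Cs,\Cs)$ on its boundary. Take a supporting line there, with nonnegative weights. The set contains $(1,0)$, so the second weight is positive and the ratio $\lambda$ of the weights satisfies $\lambda\le(1+\lambda)\Cs$. Hence $\lambda<2$. The set also contains $(0,\log3)$, so $\log3\le(1+\lambda)\Cs$ and $\lambda>1$. This proves the first property.

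Put $\mu=\lambda/2<1$ and $\Phi^*=(1+\lambda)\Cs$. Take a law attaining equality in \eqref{eq:support}. Swap $X_1$ and $X_2$ according to a fair bit, and include that bit in $W$. This does not decrease the left side. We may thus assume that $X_1$ and $X_2$ have the same mean $m$. We have $m\le1/2$, and $m>0$ because $\Phi^*>0$. Define
\[ \Phi(\pi)=H(\pi)+\mu\,[d(a\|m)+d(b\|m)]. \]
For any $P_{WX}$, the left side of \eqref{eq:support} equals
\begin{equation}\label{eq:dual}
\Ex\,\Phi(P_{X|W})-\mu\,[d(\Ex X_1\|m)+d(\Ex X_2\|m)].
\end{equation}
Add to the optimal law a new value of $W$, with probability $\theta$ and conditional law $\pi$. Then \eqref{eq:dual} becomes $(1-\theta)\Phi^*+\theta\Phi(\pi)-O(\theta^2)$. It follows that $\max\Phi=\Phi^*$. Let $\Pi$ be the set of maximizers. Continuity of $\Phi$ and \eqref{eq:dual} give the second property.

Up to an affine term, $\Phi(\pi)=H(\pi)-\mu h(a)-\mu h(b)$. If $c=0$, mixing in the symbol $00$ with weight $\theta$ raises $\Phi$ by at least $(1-\mu)\theta\log(1/\theta)-O(\theta)$. If $c>0$ and $a=0$ or $b=0$, mixing in a missing symbol has the same effect. All maximizers are therefore strictly positive. Setting the derivatives in $a$ and $b$ to zero gives
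\[ c=\psi(a)=\psi(b),\qquad \psi(x)=x^{1-\mu}\Big(\frac{m(1-x)}{1-m}\Big)^{\mu}. \]
If $(a',b',c')\in\Pi$ is a permutation of $(a,b,c)\in\Pi$, then $\{a,b\}$ and $\{a',b'\}$ have a value in common. Hence $c=c'$.
\end{IEEEproof}

\subsection{Approximate Markov Relations}
Let $F$ be constant, and put $W=(A,B,C)$ and $\td\Theta=(\td\Omega,\td Y,\td Z)$. Define
\begin{gather*}
O_1=(\td U,\td A,\td C,\td Y),\qquad O_2=(\td V,\td B,\td C,\td Z),\\
O_3=(\td W,\td V,\td Y,\td Z).
\end{gather*}
We use three facts. First, $\td\Theta-W-(U,V,X,Y,Z)$ is a Markov chain, and
\[ E_0=H(C|\td\Theta),\qquad E_{12}=H(W|\td\Theta)+H(UV|W). \]
Second, given $(\td\Theta,W,U,V,X)$, the outputs $Y$ and $Z$ have the same law up to relabeling. Either may replace the other in a term that contains just one of them. Third, $(Y,Z)$ is equivalent to $(X,G)$, and $G$ is independent of $(W,U,V,X)$.

Introduce the nonnegative quantities
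\begin{align*}
\sigma_1&=I(AC;\td\Theta|O_1)+I(\td\Theta W;Y|O_1AC),\\
\sigma_2&=I(BC;\td\Theta|O_2)+I(\td\Theta W;Z|O_2BC),\\
\sigma_3&=I(\td UA;O_3B|\td A\td C\td YCY).
\end{align*}
By stationarity, $H(\td U|\td A\td C\td Y)\ge H(U|WY)$. Therefore
\begin{align}
D_1&=H(\td UAC|\td A\td C\td Y)-I(\td UAC;Y|\td A\td C\td Y)\nonumber\\
&\ge H(U|WY)+H(AC|O_1)-I(O_1AC;Y)\label{eq:D1}\\
&=H(U|WY)+H(AC|\td\Theta)-I(W;Y)+\sigma_1.\nonumber
\end{align}
Add the symmetric bound on $D_2$, and use
\[ H(W|\td\Theta)+H(C|\td\Theta)\le H(AC|\td\Theta)+H(BC|\td\Theta). \]
This gives
\begin{equation}\label{eq:S0}
\begin{split}
\Sigma_0\le{}&I(WU;Y)+I(WV;Z)\\
&-I(U;V|W)-\sigma_1-\sigma_2.
\end{split}
\end{equation}

Since $O_3$ contains $O_2$, the analogue of \eqref{eq:D1} also gives
\[ D_2\ge H(V|WZ)+H(BC|O_3)-I(O_3BC;Y). \]
By the definition of $\sigma_3$,
\[ D_1'=\sigma_3+H(\td UA|O_3BC)-I(\td UA;Y|O_3BC). \]
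The two mutual informations add up to $I(W;Y)=I(W;Z)$. The two entropies conditioned on $O_3$ add up to
\[ H(\td UW|O_3)\ge H(U|WVX)+H(W|\td\Theta). \]
Consequently,
\begin{equation}\label{eq:S2}
\begin{split}
\Sigma_2\le{}&I(WV;Z)+H(X|WV)\\
&-H(X|WUV)-\sigma_3.
\end{split}
\end{equation}
There is a symmetric bound on $\Sigma_1$.

Suppose that the theorem is false. Then there is a sequence of feedback signals and pairs $(P,Q)$ along which each $\Sigma_i\ge2\Cs-o(1)$. Thus
\[ (\lambda-1)\Sigma_0+\Sigma_1+\Sigma_2\ge2(1+\lambda)\Cs-o(1). \]
Insert \eqref{eq:S0}, \eqref{eq:S2} and the bound on $\Sigma_1$. Since $\lambda>1$, both $(W,U)$ and $(W,V)$ approach equality in \eqref{eq:support}, and every subtracted term tends to zero.

Let $T=(C,Y)$. For $i=1,2$, the chain rule gives $I(T;\td\Theta|O_i)\le\sigma_i$; for $i=2$ we also replace $Z$ by $Y$. Further, $I(\td U;\td V\td Z|\td W\td YT)\le\sigma_3$. From now on we need only $T$ and the earlier block, so we drop the tildes. We have shown that
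\begin{equation}\label{eq:small}
\begin{gathered}
I(U;V|W),\quad H(X|WUV),\quad I(U;VZ|WYT),\\
I(T;VX|WUY),\quad I(T;U|WVYZ)
\end{gathered}
\end{equation}
all tend to zero.

\subsection{The Contradiction}
Write $\xi\approx\xi'$ if $\xi-\xi'\to0$ in probability along the sequence. Suppose that $I(\Xi_1;\Xi_2|\Xi_3)\to0$. Pinsker's inequality then gives, whatever the alphabet sizes,
\begin{align}
P(\Xi_1|\Xi_3)/P(\Xi_1|\Xi_2\Xi_3)&\approx1,\label{eq:ratio}\\
\Ex[\xi|\Xi_2\Xi_3]&\approx\Ex[\xi|\Xi_3],\label{eq:cond}
\end{align}
for any $[0,1]$-valued function $\xi$ of $(\Xi_1,\Xi_3)$. Indeed, in both cases the mean absolute difference is at most the $\ell_1$ distance between $P_{\Xi_1\Xi_2\Xi_3}$ and $P_{\Xi_1|\Xi_3}P_{\Xi_2\Xi_3}$.

Let $\pi=P_{X|WV}(\cdot|W,V)$, and let $\ell=\pi(X)$ be the probability that it gives to the actual input. By Lemma \ref{lem:contact}, both $\pi$ and $P_{X|WU}(\cdot|W,U)$ approach $\Pi$. With probability tending to one, all their entries exceed a fixed $\eta>0$. In particular, for any function $\xi$ of $(W,U)$,
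\begin{equation}\label{eq:transfer}
\xi\cdot1\{X=00\}\approx0\quad\text{implies}\quad\xi\approx0.
\end{equation}

\emph{Step 1: $\ell$ is nearly a function of $(W,U)$.} By Bayes' rule,
\[ \ell=\frac{P(X|WUV)\,P(U|WV)}{P(U|WVYZ)}. \]
By \eqref{eq:small}, $P(X|WUV)\approx1$. By \eqref{eq:small} and \eqref{eq:ratio}, up to factors tending to one in probability, we may replace $P(U|WV)$ by $P(U|W)$. In the same way we may replace the denominator by $P(U|WVYZT)$, and then by $P(U|WYT)$. Since $\ell\le1$,
\[ \ell\approx P(U|W)/P(U|WYT). \]
The right side is a function of $(W,U,Y,T)$. After clipping it to $[0,1]$, the approximation holds in mean square. Hence
\[ \ell\approx\Ex[\ell|WUYT]\approx\Ex[\ell|WUY], \]
where the second step uses \eqref{eq:cond}.

Now condition on each value of $G$, which is independent of $(W,U,V,X)$. We obtain $[0,1]$-valued functions $g_1,g_2$ with
\[ \ell\approx g_1(W,U,X_1),\qquad \ell\approx g_2(W,U,X_2). \]
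By \eqref{eq:transfer}, $g_1(W,U,0)\approx g_2(W,U,0)$. At least one of $X_1,X_2$ is always zero. Therefore $\ell\approx g$, where $g=g_1(W,U,0)$.

\emph{Step 2: $\pi(00)$ is nearly a function of $W$.} For $k=1,2$, Step 1 and \eqref{eq:cond} give
\[ \sum_x\pi(x)^{k+1}=\Ex[\ell^k|WV]\approx\Ex[g^k|WV]\approx\Ex[g^k|W]. \]
The sums of squares and of cubes determine a law on three points up to permutation. By Lemma \ref{lem:contact}, they determine $\pi(00)$ on $\Pi$. Since $\Pi$ is compact, this dependence is continuous, and it extends to a continuous function on $[0,1]^2$. As $\pi$ approaches $\Pi$, we get $\pi(00)\approx\chi(W)$ for some function $\chi$.

\emph{Step 3: $\pi$ is nearly uniform.} On the event $X=00$ we have $\ell=\pi(00)$. Steps 1 and 2 and \eqref{eq:transfer} thus give $g\approx\chi(W)$. Hence $\pi(X)\approx\pi(00)$, that is,
\[ \Ex\sum_x\pi(x)\,|\pi(x)-\pi(00)|\to0. \]
The entries of $\pi$ exceed $\eta$ with probability tending to one, so $\pi$ tends to the uniform law. Then $H(X|WV)\to\log3$, and $I(WV;Z)\le I(WV;X)\to0$.

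Exchanging the receivers gives $I(WU;Y)\to0$. By \eqref{eq:S0}, $\Sigma_0\le o(1)$. This contradicts $\Sigma_0\ge2\Cs-o(1)$, and the theorem is proved.

\section{Proof of Lemma \ref{lem:hash}}\label{app:hash}
Write $\rho_I=\sum_{i\in I}\rho_i$. Choose $\theta>0$ with $\rho_I+\theta<H(\Xi_I|\Xi_0)$ for all nonempty $I$. Given $\bm\xi_0$, restrict the conditional law of $(\bm\Xi_1,\ldots,\bm\Xi_k)$ to the tuples with
\[ P(\bm\xi_I|\bm\xi_0)\le2^{-n(\rho_I+\theta)}\quad\text{for all nonempty }I. \]
Let $w$ be the remaining mass. By the law of large numbers, $\Ex w\to1$.

Let $\nu$ be the image of the restricted measure under the maps. Let $m_i$ be the size of the set into which $f_i$ maps, and put $m=\prod_i m_i$. Two tuples that agree exactly in the components indexed by $I$ collide with probability at most $\prod_{i\notin I}m_i^{-1}$. Such pairs have total mass at most $2^{-n(\rho_I+\theta)}$ if $I$ is nonempty, and at most $w^2$ if $I$ is empty. Averaging over the maps,
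\[ m\,\Ex\sum_\tau\nu(\tau)^2\le w^2+2^{k-n\theta}. \]
By the Cauchy--Schwarz inequality,
\begin{align*}
\Ex\sum_\tau\Big|\nu(\tau)-\frac wm\Big|&\le\Big(m\,\Ex\sum_\tau\nu(\tau)^2-w^2\Big)^{1/2}\\
&\le2^{(k-n\theta)/2}.
\end{align*}
Restoring the removed mass adds at most $2(1-w)$ to the $\ell_1$ distance from uniform. Averaging over $\bm\Xi_0$ completes the proof.

\end{document}
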